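# Efficient pointwise estimation of conditional prevalence from groups of growing size with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the conditional prevalence $p(x)$ of a disease from randomly formed groups, when the covariate is missing with a probability that depends only on the unobserved individual status. For bounded groups and a fixed prevalence, Delaigle, Huang and Lei (2020) constructed a spline estimator with the optimal rate. We identify the information function of the problem and construct an explicit estimator that attains it. Under their assumptions, and where $0<p(x)<1$, it keeps the smoothing bias of their spline and has a smaller asymptotic variance. The reduction is strict outside degenerate cases and can be by an arbitrarily large factor. When relative risks are bounded above and below and an effective sample size diverges, the theory also allows vanishing prevalence, known test errors and growing groups. If the test has perfect sensitivity, the expected number of cases per group may grow logarithmically. We prove a matching lower bound for the variance of the unpenalised estimator, and we find the exact local minimax constant for equal-tailed error bounds over Hölder classes of every order.

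**Keywords:** cross-fitting, efficiency, local asymptotic normality, minimax constant, pooled data, spline.

## 1 Introduction

In group testing, which goes back to Dorfman (1943), the specimens of several individuals are combined and one test reveals whether any of them is infected. When a covariate $X$ is recorded for each individual, a natural target is the prevalence $p(x)$ among individuals with $X=x$.

Delaigle and Meister (2011) estimated $p$ nonparametrically from randomly formed groups by regressing a rescaled group result on each member's covariate. Wang et al. (2013) proposed a local likelihood method, and Delaigle et al. (2014) introduced weights for groups of unequal size. Delaigle and Hall (2012) studied rare diseases and growing groups with fully observed covariates. Their focus was on groups of individuals with similar covariates, but they also gave the variance of the Delaigle–Meister estimator in that regime. Later work treats dilution (Delaigle and Hall, 2015), missing specimens with imperfect tests (Delaigle and Tan, 2024), and parametric models with missing specimens and covariates (Delaigle and Tan, 2023).

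The closest work is Delaigle, Huang and Lei (2020), called DHL below. They allow $X$ to be missing with a probability that depends on the unobserved disease status. Their Theorem 1 establishes asymptotic normality of a penalised spline estimator at the optimal rate, for a fixed model, bounded groups and a perfect test. To our knowledge, the smallest achievable variance under random grouping has not been determined, with or without missing covariates.

We determine it here. A positive result says more about an individual when the other members of the group are at low risk, and their covariates, including the fact that a covariate is missing, tell us when this is so. The estimator of DHL averages this information away. Using it through a pilot estimator ordinarily transfers the bias of the pilot to the final estimator. We show that, under random grouping, the pilot can be made to affect the regression curve only through two constants, which can be estimated with negligible error. As a result the pilot needs no convergence rate, and $p$ needs no smoothness away from $x$.

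Several ingredients come from elsewhere. Updating a pilot by one scoring step is a known route to efficiency in generalised additive models (Linton, 2000; Horowitz and Mammen, 2004) and for clustered data (Wang, 2003). Sample splitting is used as in Schick (1986). The link between exact constants, two-point subproblems and optimal recovery is due to Donoho and Liu (1991) and Donoho (1994); see Gaïffas (2007) for random designs.

Section 2 describes the model and section 3 the estimator. Section 4 contains the main theorem, the comparison with DHL and a lower bound for the variance. Section 5 treats other smoothers and gives the exact minimax constant. All results are pointwise and use nonrandom smoothing parameters. The main proofs are in the appendix.

## 2 Model and data

There are $n$ individuals in $J$ groups of nonrandom sizes $n_1,\dots,n_J$. Individual $i$ of group $j$ has status $Y_{i,j}\in\{0,1\}$ and a covariate $X_{i,j}$ with density $f_X$, which is observed when $\Delta_{i,j}=1$. The triples $(X_{i,j},Y_{i,j},\Delta_{i,j})$ are i.i.d., $p(x)=\mathbb P(Y=1\mid X=x)$ and, as in DHL,
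$$\mathbb P(\Delta=1\mid X,Y=k)=p_k,\qquad k=0,1. \tag{2.1}$$
We write $\epsilon=\mathbb P(Y=1)$, $q=1-\epsilon$, $\pi=p_0(1-p)+p_1p$ and $f=\pi f_X$.

Let $W=X$ if $\Delta=1$ and $W=*$ otherwise, and put $r(W)=\mathbb P(Y=0\mid W)$. On $\mathbb R$, $W$ has subdensity $f$ and $r$ is the function $g$ of DHL. They showed that, with $\theta=p_1/p_0$,
$$p(x)=\frac{1-g(x)}{1+(\theta-1)g(x)}. \tag{2.2}$$
The derivative of the right side with respect to $g(x)$ is $-\xi(x)$, where $\xi=\pi^2/(p_0p_1)$.

The law of $W$ and the function $r$ can be varied freely within (2.1). Indeed, we can draw $(W,Y)$ from them and, when $W=*$, draw $X$ from the law of $W$ given $Y$ and $\Delta=1$.

The test has known sensitivity $\mathrm{Se}$ and specificity $\mathrm{Sp}$. Given the true status of a group, its result is independent of all other variables. Put
$$\kappa_0=\frac{1-\mathrm{Sp}}{\mathrm{Se}+\mathrm{Sp}-1},\qquad \kappa_1=\frac{1-\mathrm{Se}}{\mathrm{Se}+\mathrm{Sp}-1},\qquad v(s)=(s+\kappa_1)(1+\kappa_0-s).$$
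Code the result of group $j$ as $D_j=1+\kappa_0$ if it is negative and $D_j=-\kappa_1$ if it is positive. Given all the $W_{i,j}$, the variable $D_j$ has mean $R_j=\prod_i r(W_{i,j})$ and variance $v(R_j)$. We observe the $W_{i,j}$ and the $D_j$. In the setting of DHL, $\kappa_0=\kappa_1=0$ and $D_j$ is the indicator of a negative group.

Throughout, $x$ is a fixed point of a fixed interval $[a,b]$, and $\mathbb P_nT=n^{-1}\sum_j\sum_iT_{i,j}$ denotes an average over individuals.

## 3 An efficient spline estimator

### 3.1 Main ideas

Let $S_{i,j}=\prod_{k\ne i}r(W_{k,j})$ and $w(t,s)=s/v(ts)$, extended to $s=0$ by continuity. If $W_{i,j}=x$, the score of group $j$ for that individual's value $g(x)$ is
$$T^0_{i,j}=w\{g(x),S_{i,j}\}\{D_j-g(x)S_{i,j}\}.$$
Its variance in a group of size $m$, and the total over the sample, are
$$\iota_m=\mathbb E\big[S\,w\{g(x),S\}\big],\qquad \mathcal I_n=\sum_{j=1}^Jn_j\,\iota_{n_j}, \tag{3.1}$$
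where $S$ is a product of $m-1$ independent copies of $r(W)$.

Now replace $g(x)$ by an arbitrary number and $r$ by an arbitrary function. Call the resulting weight $w_{i,j}$ and the resulting score $T_{i,j}$. The other members of the group are independent of $W_{i,j}$, so
$$\mathbb E(T_{i,j}\mid W_{i,j})=\mathbb E(T_{i,j})+A_j\{r(W_{i,j})-q\},\qquad A_j=\mathbb E(w_{i,j}S_{i,j})=\mathbb E(w_{i,j}D_j)/q. \tag{3.2}$$
Thus the regression curve of $T_{i,j}$ is exactly an affine function of $r$, however poor the substitutes are, and both coefficients can be estimated by sample averages. We therefore smooth the scores and invert this affine map.

### 3.2 Preliminary estimators

Let $\widehat q\in[0,1]$ solve $\sum_j\widehat q^{\,n_j}=\sum_jD_j$. Here and below, a quantity that is undefined is given an arbitrary value; this happens with probability tending to zero. Let $\tilde\epsilon$ be the smallest integer power of 2 that is at least $1-\widehat q$, and put
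$$\tilde\tau_j=\kappa_0+\min(1,n_j\tilde\epsilon),\qquad U_j=\{D_j-1(n_j\tilde\epsilon\le1)\}/\tilde\tau_j.$$
For $B\subset\mathbb R\cup\{*\}$, let $\widehat P(B)$ be the proportion of the $W_{i,j}$ that lie in $B$. We estimate $r_B=\mathbb E\{r(W)\mid W\in B\}$ by
$$\widehat r_B=\widehat q+\frac{\sum_j\sum_i\{1_B(W_{i,j})-\widehat P(B)\}U_j}{\widehat P(B)\sum_jn_j\widehat q^{\,n_j-1}/\tilde\tau_j}. \tag{3.3}$$
Bayes' formula gives $\theta=q(1-r_{\mathbb R})/(\epsilon\, r_{\mathbb R})$. We define $\widehat\theta$ by substituting $\widehat q$ and $\widehat r_{\mathbb R}$ in this identity.

The pilot is a histogram. Let $h$ be the smoothing scale of the final estimator and $M=\lceil h^{-1/6}\rceil$. Cut $[a,b]$ into $M$ equal intervals, add $M^2$ intervals of the same length on each side, and complete the partition with two half-lines and $\{*\}$. On a cell $B$ with $\widehat P(B)\ge M^{-3}$, the pilot equals $\widehat r_B$ truncated to $[0,1]$. On the other cells it equals $\widehat q$.

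Assign each group to one of two folds by tossing a fair coin. For group $j$, let $\tilde r_j$ be the pilot computed entirely from the other fold, and set
$$\tilde S_{i,j}=\prod_{k\ne i}\tilde r_j(W_{k,j}),\qquad w_{i,j}=w\{\tilde r_j(x),\tilde S_{i,j}\},\qquad T_{i,j}=w_{i,j}\{D_j-\tilde r_j(x)\tilde S_{i,j}\}.$$

### 3.3 Penalised spline estimator

We use the same smoother as DHL. Let $\boldsymbol N=(N_k)$ be the B-spline basis of degree $d$ on $[a,b]$, with $K$ interior knots and largest knot spacing $\delta$. Set $\boldsymbol N=0$ outside $[a,b]$ and at $*$, and take $h=\delta$. For a penalty parameter $\lambda\ge0$ and $\boldsymbol D_\ell=\int_a^b\boldsymbol N^{(\ell)}\boldsymbol N^{(\ell)\top}$, let
$$\widehat{\boldsymbol H}=\delta^{-1}\big[\mathbb P_n\{\boldsymbol N(W)\boldsymbol N^\top(W)\}+\lambda\boldsymbol D_\ell/n\big],\qquad \widehat{\mathcal K}(y)=\delta^{-1}\boldsymbol N^\top(x)\widehat{\boldsymbol H}^{-1}\boldsymbol N(y).$$
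Define $\boldsymbol H$ and $\mathcal K$ in the same way with $\mathbb E$ in place of $\mathbb P_n$. The penalised spline fitted to responses $T_{i,j}$ takes the value $\mathbb P_n\{\widehat{\mathcal K}(W)T\}$ at $x$. Following (3.2) and (2.2), we put $\widehat A=\mathbb P_n(wD)/\widehat q$ and
$$\widehat g(x)=\widehat q+\frac{\mathbb P_n\{\widehat{\mathcal K}(W)T\}-\mathbb P_nT}{\widehat A},\qquad \widehat p(x)=\frac{1-\widehat g(x)}{1+(\widehat\theta-1)\widehat g(x)}. \tag{3.4}$$
Unequal group sizes need no further weighting, because the weights are contained in the scores.

## 4 Asymptotic properties

### 4.1 Asymptotic normality

The distribution of $(X,Y,\Delta)$, the group sizes and $\mathrm{Sp}$ may depend on $n$. The letters $c$ and $C$ denote positive constants that do not. Define
$$\tau_m=\kappa_0+\min(1,m\epsilon),\qquad \omega_m=q^m/\tau_m,\qquad n_*=\epsilon^2\sum_jn_j\omega_{n_j},\qquad \Lambda=1+\epsilon\max_jn_j.$$
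The number $n_*$ acts as an effective sample size.

**Assumption B**

(B1) $n_*\to\infty$, $\epsilon\le1-c$, $\min(p_0,p_1)\ge c$ and $\mathrm{Se}+\mathrm{Sp}-1\ge c$. The sensitivity is fixed, and $\Lambda\le C$ if $\mathrm{Se}<1$.

(B2) $1-r\le C\epsilon$ everywhere. In addition, either $\max_jn_j\le C$, or $1-r\ge c\epsilon$ everywhere.

(B3) $c\le f\le C$ on $[a,b]$ and $c\le g(x)\le1-c\epsilon$. Moreover $g(y_n)-g(x)=o(\epsilon)$ whenever $y_n\to x$ in $[a,b]$.

(B4) The law of $W$ converges in total variation, and $\mathbb E|\{1-r(W)\}/\epsilon-\rho(W)|\to0$ for a fixed bounded measurable function $\rho$.

**Assumption K**

The integers $1\le\ell<d$ are fixed and all knot spacings are at least $c\delta$. Moreover $\lambda\le Cn\delta^{2\ell}$, $n\delta/\log K\to\infty$ and $\Lambda^2\{\delta+(n_*\delta)^{-1}\}\to0$.

For a fixed model and bounded groups, (B2) and (B4) hold automatically and $n_*\asymp n$. Hence Assumption A of DHL implies Assumptions B and K at every $x\in[a,b]$ with $0<p(x)<1$.

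**Theorem 1.** *Under Assumptions B and K,*
$$\widehat p(x)-p(x)=-\xi(x)\,b_n\{1+o_p(1)\}+\xi(x)V_n^{1/2}\Psi_n, \tag{4.1}$$
*where $\Psi_n\xrightarrow{D}N(0,1)$,*
$$b_n=\mathbb P_n\{\widehat{\mathcal K}(W)r(W)\}-g(x),\qquad V_n=\frac{\mathbb E\{\mathcal K^2(W)\}}{\mathcal I_n}\asymp\frac{\epsilon^2}{n_*h}. \tag{4.2}$$
*If also $|g^{(k)}|\le C\epsilon$ on $[a,b]$ for $k=1,\dots,d+1$ and $\lambda\delta\to0$, then $b_n=O_p(\epsilon\delta^{d+1})+o_p(V_n^{1/2})$.*

The term $b_n$ is the error that the spline makes on noise-free responses, and it does not involve the pilot. It is also the smoothing error of the estimator of DHL with equal weights, which applies the same smoother to $\widehat q^{\,1-n_j}D_j$. Their term $B_\delta(x)$ is an expansion of $-b_n$, which we do not need here.

If the last conditions of the theorem hold and $\Lambda=O(\log n_*)$, the choice $\delta\asymp n_*^{-1/(2d+3)}$ gives
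$$\widehat p(x)/p(x)-1=O_p\big(n_*^{-(d+1)/(2d+3)}\big).$$

**Remark 1.** Two regimes outside the scope of DHL illustrate the result.

(i) For a rare disease, a perfect test and $n_j\le C/\epsilon$, we have $n_*\asymp J\epsilon$, however unequal the groups are. For equal groups this agrees with the order of variance in section 3.4 of Delaigle and Hall (2012).

(ii) For a fixed model satisfying (B2), with $\mathrm{Se}=1$ and a common group size $m\sim\nu\log n/\log(1/q)$, we have $n_*\asymp nq^m=n^{1-\nu+o(1)}$. The theorem covers every $\nu<1$. It cannot extend to $\nu>1$. In that case $Jq^m\to0$, so all groups are positive with probability tending to one, and the law of $W$ does not determine $p$.

### 4.2 Comparison with the estimator of DHL

Let $\xi^2(x)V_{n,\delta}$ be the asymptotic variance in Theorem 1 of DHL. It depends on group weights $\varphi_j$. For a perfect test, put $\Upsilon(s)=s/[g(x)\{1-g(x)s\}]$, so that $\iota_m=\mathbb E\Upsilon(S)$, and let
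$$\mathcal I_n^0=\sum_jn_j\Upsilon(q^{n_j-1}).$$

**Corollary 1.** *Suppose that Assumption A of DHL holds and $0<p(x)<1$. For the same knots and penalty, and for every choice of their weights,*
$$V_{n,\delta}/V_n\ge\{1+o(1)\}\,\mathcal I_n/\mathcal I^0_n,\qquad \mathcal I_n\ge\mathcal I_n^0.$$
*If the proportion of groups with $n_j\ge2$ is bounded away from zero, then $\liminf\mathcal I_n/\mathcal I_n^0>1$, unless $p(X)$ is almost surely constant and $p_0=p_1$. For each common group size $m\ge2$, the ratio $\mathcal I_n/\mathcal I_n^0$ is unbounded over such models.*

*Proof.* In our notation, formula (4.3) of DHL reads
$$V_{n,\delta}=\Big(\sum_jn_j\varphi_j\Big)^{-2}\sum_jn_j\varphi_j^2\,\mathbb E\big[\mathcal K^2(W)\,r(W)\{q^{1-n_j}-r(W)\}\big].$$
The function $\mathcal K$ concentrates at $x$ (Appendix A.4), so the expectation equals $\{1+o(1)\}\mathbb E\mathcal K^2(W)/\Upsilon(q^{n_j-1})$. The Cauchy–Schwarz inequality gives the first claim.

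The function $\Upsilon$ is strictly convex on $[0,1]$ and $\mathbb ES=q^{m-1}$. Hence $\iota_m\ge\Upsilon(q^{m-1})$, with equality for $m\ge2$ only if $r(W)$ is constant. That means that $Y$ is independent of $W$, which by (2.1) is the stated exception. Only finitely many group sizes occur, so the claim about the lower limit follows.

Finally take $p_0=p_1$ and $p=t+p^\circ$, where $p^\circ$ is smooth, has values in $[0,1/2]$, vanishes near $x$ and has positive mean. With a fixed positive probability, all other members of a group have observed covariates where $p^\circ=0$. Thus $\iota_m\ge c/t$ as $t\downarrow0$, while $\Upsilon(q^{m-1})$ stays bounded. ∎

For example, with groups of two, $g(x)=0.99$, and $r(W)$ equal to $0.99$ or $0.91$ with equal probabilities, $\mathcal I_n/\mathcal I_n^0\approx1.85$.

### 4.3 A lower bound for the variance

Adding a spline to $g$ does not change the smoothing error of the unpenalised estimator. Over such alternatives no estimator improves on the variance in Theorem 1. Here and below, competing estimators may be randomised.

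**Theorem 2.** *Let Assumptions B and K hold with $\lambda=0$. There are splines $u_n$ in the span of $\boldsymbol N$ with the following properties. Replacing $g$ by $g+\gamma u_n$, with the law of $W$ held fixed, leaves $q$, $p_0$ and $p_1$ unchanged. Let $p_\gamma$ and $\mathbb E_\gamma$ refer to this model. For all estimators $\tilde p_n$ and all continuous nondecreasing $\mathcal L:[0,\infty)\to[0,\infty)$,*
$$\lim_{\Gamma\to\infty}\liminf_{n\to\infty}\sup_{|\gamma|\le\Gamma}\mathbb E_\gamma\,\mathcal L\bigg\{\frac{|\tilde p_n-p_\gamma(x)|}{\xi(x)V_n^{1/2}}\bigg\}\ge\mathbb E\,\mathcal L(|Z|),\qquad Z\sim N(0,1).$$
*For each fixed $\gamma$, expansion (4.1) holds in this model for $\widehat p(x)-p_\gamma(x)$, with the same $b_n$, $\xi(x)$ and $V_n$.*

These alternatives change $f_X=f/\pi$ when $p_0\ne p_1$. Theorem 2, and Theorem 3 below, therefore treat $f_X$ as unknown and do not assume that it is smoother than $p$.

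### 4.4 Confidence interval for $p(x)$

Put $\widehat V=\mathbb P_n\{\widehat{\mathcal K}^2(W)\}/(n\widehat A)$ and $\widehat\xi=\widehat\theta/\{1+(\widehat\theta-1)\widehat g(x)\}^2$. We show in Appendix A.3 that $\widehat V/V_n\to1$ and $\widehat\xi/\xi(x)\to1$ in probability. Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. Under the assumptions of Theorem 1, if $b_n=o_p(V_n^{1/2})$, the interval $\widehat p(x)\pm z_{\alpha/2}\widehat\xi\,\widehat V^{1/2}$ has asymptotic level $1-\alpha$.

## 5 Other smoothers and the exact minimax constant

### 5.1 General linear smoothers

Formula (3.4) can be used with any function $\widehat{\mathcal K}$ that is computed from the $W_{i,j}$ and satisfies the following conditions.

**Assumption S**

(S1) $\Lambda^2\{h+(n_*h)^{-1}\}\to0$.

(S2) With probability tending to one, $\mathbb P_n\widehat{\mathcal K}(W)=1$ and $\widehat{\mathcal K}=\sum_{k\in\mathbb Z}\widehat c_k\psi_k$, a finite sum. The $\psi_k$ are nonrandom, vanish outside $[a,b]$, and satisfy $|\psi_k|\le C/h$ and $\mathbb E|\psi_k(W)|\le C$. For a constant $\varrho\in(0,1)$ and nonrandom $c_k$, we have $|c_k|\le C\varrho^{|k|}$ and $\max_k\varrho^{-|k|}|\widehat c_k-c_k|=o_p(1)$.

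(S3) The function $\mathcal K=\sum_kc_k\psi_k$ satisfies $\mathbb E\mathcal K^2(W)\ge c/h$, and $\int_{|y-x|>\eta}|\mathcal K|f\to0$ for every $\eta>0$.

**Proposition 1.** *Under Assumptions B and S, (4.1) and (4.2) hold.*

### 5.2 The minimax constant

Fix $\beta>0$ and let $k$ be the largest integer smaller than $\beta$. For a function on an interval, put
$$|u|_\beta=\sup_{y\ne y'}|u^{(k)}(y)-u^{(k)}(y')|/|y-y'|^{\beta-k}.$$
We use the following facts from Donoho (1994) and Leonov (1997, 1999); see also Gaïffas (2007). Among functions on $\mathbb R$ with $|\phi|_\beta\le1$ and $\|\phi\|_2\le1$, the value $\phi(0)$ is maximised by a compactly supported function $\phi_\beta$ with $\|\phi_\beta\|_2=1$. The kernel $L_\beta=\phi_\beta/\int\phi_\beta$ satisfies
$$\mathcal B_\beta+\|L_\beta\|_2=\phi_\beta(0),\qquad\text{where }\ \mathcal B_\beta=\sup_{|u|_\beta\le1}\Big|\int L_\beta u-u(0)\Big|. \tag{5.1}$$
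For $\beta\le1$, $\phi_\beta(0)=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^{\beta/(2\beta+1)}$.

By (B3) there is a fixed interval $\mathcal N$, a neighbourhood of $x$ in $[a,b]$, on which $c/2\le g\le1-c\epsilon/2$ for large $n$. For a constant $Q$, let $\mathcal P_n$ be the set of models obtained by keeping the law of $W$ and replacing $r$ by a function $r'$ such that
$$r'=r\ \text{ outside }\mathcal N,\qquad |r'|_\beta\le Q\epsilon\ \text{ on }\mathcal N,\qquad \|r'-r\|_\infty\le\epsilon/(\log n_*)^2.$$
For $0<\alpha<1/2$, let $\mathcal R_n$ be the infimum of all $e>0$ for which some estimator $\tilde p$ satisfies
$$\mathbb P\{\tilde p-p(x)>e\}\le\alpha\quad\text{and}\quad\mathbb P\{p(x)-\tilde p>e\}\le\alpha$$
in every model of $\mathcal P_n$. This is the smallest half-length of an equal-tailed confidence interval of fixed length that is valid throughout $\mathcal P_n$.

**Theorem 3.** *Let Assumption B hold with $x\in(a,b)$ and $\Lambda=O(\log n_*)$. Suppose that $f(y_n)-f(x)\to0$ whenever $y_n\to x$, and that $|g|_\beta\le Q'\epsilon$ on $\mathcal N$ for a constant $Q'<Q$. Then*
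$$\mathcal R_n\sim\xi(x)\,\phi_\beta(0)\,(Q\epsilon)^{1/(2\beta+1)}\bigg\{\frac{z_\alpha^2}{f(x)\,\mathcal I_n}\bigg\}^{\beta/(2\beta+1)}\asymp\epsilon\,n_*^{-\beta/(2\beta+1)}. \tag{5.2}$$
*This value is attained asymptotically by (3.4) with the smoother (5.3) below and bandwidth $h=[z_\alpha^2/\{Q^2\epsilon^2f(x)\mathcal I_n\}]^{1/(2\beta+1)}$.*

To define the smoother, let $\widehat f=\widehat P([x-h,x+h])/(2h)$ and, for $y\in\mathbb R$,
$$\widehat{\mathcal K}(y)=h^{-1}\{L_\beta(z)/\widehat f+\widehat\Pi(z)1(|z|\le1)\},\qquad z=(y-x)/h, \tag{5.3}$$
with $\widehat{\mathcal K}(*)=0$. Here $\widehat\Pi$ is the polynomial of degree at most $k$ for which $\mathbb P_n\{\widehat{\mathcal K}(W)(W-x)^l\}=1(l=0)$, $l=0,\dots,k$. The resulting estimator depends on unknown quantities only through the choice of $h$.

## Appendix A: Proofs

Sections A.1–A.3 prove Proposition 1, and A.4 deduces Theorem 1. Sections A.5–A.7 prove Theorems 2 and 3.

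### A.1 Moment bounds within a group

Consider a group of size $m$. We drop the index $j$ and write $\tau=\tau_m$, $\omega=\omega_m$. Put
$$\bar\omega=n^{-1}\sum_jn_j\omega_{n_j},\qquad \sigma_n=(n\bar\omega h)^{-1/2}=\epsilon(n_*h)^{-1/2}.$$
The definitions give
$$\epsilon\le\tau\le C,\qquad m\epsilon\le\Lambda\tau,\qquad\epsilon\omega\le1,\qquad n_*\le n\epsilon. \tag{A.1}$$
Also, $q^m$ is bounded below when $m\epsilon$ is bounded, which is always the case if $\kappa_1>0$.

Call a number $t$ and a $[0,1]$-valued function $\tilde r$ *admissible* if, for fixed constants,

- $t\ge c$ and $c\epsilon\le1-t\le C\epsilon$;
- $\tilde r$ satisfies (B2);
- $\mathbb E\tilde r^2(W)\le q(1-c\epsilon)$.

The pair $(g(x),r)$ is admissible, because $q-\mathbb Er^2(W)\ge\int_{\mathcal N}g(1-g)f\ge c\epsilon$.

If $(t,\tilde r)$ is admissible and $s$ is a product of at least $m-2$ values of $\tilde r$, then
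$$1+\kappa_0-ts\ge c\tau. \tag{A.2}$$
For bounded groups this follows from $1-t\ge c\epsilon$, and otherwise from $ts\le(1-c\epsilon)^{m/2}$.

Write $w(t,s)=\{s/(ts+\kappa_1)\}(1+\kappa_0-ts)^{-1}$. The first factor is bounded and Lipschitz on $[c,1]\times[0,1]$, since $\kappa_1$ is either zero or bounded away from zero. Hence, at points of that set which satisfy (A.2),
$$0\le w(t,s)\le C/\tau,\qquad|w(t,s)-w(t',s')|\le C\tau^{-2}(|t-t'|+|s-s'|). \tag{A.3}$$

Let $l\in\{1,2\}$ with $l\le m$, and let $\tilde S=\prod_{k>l}\tilde r(W_k)$. Then
$$\mathbb E\{(D-t\tilde S)^2\mid W_1,\dots,W_m\}=v(R)+(R-t\tilde S)^2\le C\tau, \tag{A.4}$$
because $1-R$ and $1-t\tilde S$ are at most $C\min(1,m\epsilon)$. Conditionally on $W_1,\dots,W_l$ only,
$$\mathbb ED^2\le Cq^m,\qquad\mathbb E\tilde S^2\le Cq^me^{-cm\epsilon},\qquad\mathbb E(D-t\tilde S)^2\le Cq^m\tau. \tag{A.5}$$
The first bound uses $D^2\le CD$ if $\kappa_1=0$, and $q^m\ge c$ otherwise. The second follows from admissibility. The third follows from (A.4) if $m\epsilon\le1$, and from the first two if $m\epsilon>1$.

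By (A.3), $\iota_m\le C\omega$. By the Cauchy–Schwarz inequality and the concavity of $v$,
$$\iota_m\ge q^{2m-2}/v\{g(x)q^{m-1}\}\ge c\omega.$$
Thus $\mathcal I_n\asymp n\bar\omega$ and, under Assumption S, $V_n\asymp\sigma_n^2$.

The next lemma controls the dependence between members of a large group.

**Lemma 1.** *Let $T_1,\dots,T_m$ have one of the following forms:*

*(a) $T_i=w(t,\tilde S_i)(D-t\tilde S_i)$, with $\tilde S_i=\prod_{k\ne i}\tilde r(W_k)$ and $(t,\tilde r)$ nonrandom and admissible;*

*(b) a difference of two variables of form (a);*

*(c) $T_i=U$, as in section 3.2 but with a nonrandom $\tilde\epsilon\asymp\epsilon$.*

*Then $\mathbb E(T_1^2\mid W_1)\le C\omega$ and, for every bounded $\psi$ with $\mathbb E\psi(W)=0$,*
$$\Big|\operatorname{var}\Big\{\sum_{i=1}^m\psi(W_i)T_i\Big\}-m\,\mathbb E\{\psi^2(W_1)T_1^2\}\Big|\le C\Lambda m\omega\{\mathbb E|\psi(W)|\}^2.$$

*Proof.* In cases (a) and (b), the first claim follows from (A.3) and (A.5). In case (c), use $\mathbb E\{(D-1)^2\mid W_1\}\le C\tau$ and $q^m\ge c$ if $m\tilde\epsilon\le1$. Otherwise use $\tau\ge c$ and (A.5).

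In all cases $\mathbb E(T_1\mid W_1)$ is affine in $r(W_1)$ with slope $O(\omega)$. The mean of the sum is therefore $O(m\omega\epsilon\,\mathbb E|\psi|)$, and by (A.1) its square obeys the stated bound.

It remains to bound the cross terms when $m\ge2$. In case (a), let $\tilde S=\prod_{k>2}\tilde r(W_k)$ and $T'=w(t,\tilde S)(D-t\tilde S)$. For $i=1,2$ we have $|\tilde S_i-\tilde S|\le C\epsilon\tilde S$, so
$$|T_i-T'|\le C\epsilon\tau^{-2}|D-t\tilde S|+C\epsilon\tau^{-1}\tilde S.$$
By (A.5), given $(W_1,W_2)$, the $L_2$ norms of $T'$ and $T_i-T'$ are at most $C\omega^{1/2}$ and $C\omega^{1/2}\epsilon/\tau$. In case (b) the same bounds hold with $T'$ the corresponding difference. In case (c) take $T'=U$. In each case,
$$\mathbb E(T_1T_2\mid W_1,W_2)=\mathbb E(T'^2\mid W_1,W_2)+O(\omega\epsilon/\tau).$$

Now $T'^2\le C\tau^{-2}$ is a function of $W_3,\dots,W_m$ and of the two-valued variable $D$. Its mean given all the $W_i$ is thus affine in $R$, with coefficients that depend only on $W_3,\dots,W_m$ and with slope $O(\tau^{-2})$. Moreover $R=\{1+O(\epsilon)\}\prod_{k>2}r(W_k)$. Hence $\mathbb E(T'^2\mid W_1,W_2)$ is a constant plus $O(\omega\epsilon/\tau)$.

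The constant contributes nothing to $\mathbb E\{\psi(W_1)\psi(W_2)T_1T_2\}$, because $\psi$ is centred. The cross terms therefore total at most $Cm^2\omega(\epsilon/\tau)(\mathbb E|\psi|)^2$, and (A.1) completes the proof. ∎

### A.2 The preliminary estimators

Each term of the sum defining $n_*$ is at most $\Lambda=o(n_*)$. By Chebyshev's inequality, with probability tending to one each fold carries at least a third of $n_*$. We condition on such a split from now on.

**Lemma 2.** *Under Assumption B and (S1),*
$$\widehat q-q=O_p(\epsilon n_*^{-1/2}),\qquad\widehat\theta-\theta=O_p(\Lambda n_*^{-1/2}).$$
*There is a sequence $\eta_n\to0$ such that, with probability tending to one, each of the two pilots $\tilde r$ gives an admissible pair $(\tilde r(x),\tilde r)$ and satisfies*
$$|\tilde r(x)-g(x)|+\|\tilde r-r\|_{L_2(W)}\le\eta_n\epsilon. \tag{A.6}$$

*Proof.* The argument applies both to the full sample and to a fold.

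Let $G=\sum_jn_jq^{n_j}$. The derivative of $s\mapsto\sum_js^{n_j}$ is of exact order $G$ for $|s-q|\le c\epsilon/\Lambda$. By (A.5),
$$\operatorname{var}\Big(\sum_jD_j\Big)\le C\sum_jq^{n_j}\tau_{n_j}\le C(\kappa_0+\epsilon)G\le CG^2/(n\bar\omega),$$
where the last step uses $\tau_m\ge\kappa_0+\epsilon$. Since $(n\bar\omega)^{-1/2}=\epsilon n_*^{-1/2}=o(\epsilon/\Lambda)$, monotonicity gives the rate of $\widehat q$. With probability tending to one, $\tilde\epsilon$ then takes one of two nonrandom values of order $\epsilon$. We may therefore treat it as nonrandom.

Let $B$ range over a finite nonrandom partition, and put $P(B)=\mathbb P(W\in B)$ and $F=\sum_jn_jq^{n_j-1}/\tilde\tau_j\asymp n\bar\omega$. The sum $\sum_{j,i}\{1_B(W_{i,j})-P(B)\}U_j$ has mean $FP(B)(r_B-q)$. By Lemma 1 its variance is at most $C\Lambda n\bar\omega P(B)$. Adding these variances over $B$ shows that all its deviations are simultaneously $O_p\{(\Lambda n\bar\omega)^{1/2}\}$.

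In the same way, $\max_B|\widehat P(B)-P(B)|=O_p(n^{-1/2})$. Also $|\sum_{j,i}U_j|\le n(\mathbb P_nU^2)^{1/2}=O_p(n\bar\omega^{1/2})$, so centring at $\widehat P(B)$ changes the sum by $O_p\{(n\bar\omega)^{1/2}\}$. Replacing $q$ by $\widehat q$ multiplies $F$ by $1+O_p(\Lambda n_*^{-1/2})$. Since $|r_B-q|\le C\epsilon$, we obtain
$$\max_B\widehat P(B)\,|\widehat r_B-r_B|=O_p(\epsilon\Lambda n_*^{-1/2}).$$
The partition into $\mathbb R$ and $\{*\}$ gives the rate of $\widehat\theta$, because $P(\mathbb R)\ge c$, $r_{\mathbb R}\ge c$ and $1-r_{\mathbb R}\asymp\epsilon$.

Now take the partition of the pilot. On the cells with $\widehat P(B)\ge M^{-3}$, the error is uniformly $O_p(\epsilon\Lambda M^3n_*^{-1/2})=o_p(\epsilon)$ by (S1). The other cells have total probability $O_p(M^{-1}+M^2n^{-1/2})=o_p(1)$. The cell containing $x$ has probability at least $c/M$, so with probability tending to one it is of the first kind. By (B3), $\tilde r(x)-g(x)=o_p(\epsilon)$.

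Let $\bar r$ equal $r_B$ on each cell $B$. In $L_1$ of the limiting law of $W$, the function $\rho$ of (B4) can be approximated arbitrarily well by functions that are continuous and compactly supported on $\mathbb R$. The oscillation of such a function on the cells tends to zero, and cell averaging is an $L_1$ contraction. Hence $\mathbb E|\bar r(W)-r(W)|=o(\epsilon)$. The same holds in $L_2$ because $|\bar r-r|\le C\epsilon$. This proves (A.6).

Finally, the $r_B$ and $q$ inherit the bounds in (B2), so the pilot satisfies them with other constants. The remaining conditions for admissibility follow from (A.6). ∎

Fix a pilot with these properties, and let $A=\mathbb E(w_1S_1)$ be the slope in (3.2). We claim that, uniformly over such pilots and over the group sizes,
$$\mathbb E\{(T_1-T_1^0)^2\mid W_1\}=o(\omega),\qquad A-\iota_m=o(\omega). \tag{A.7}$$

Fix $L\ge1$ and suppose first that $m\epsilon\le L$. The variable $e=|\tilde r(x)-g(x)|+|\tilde S_1-S_1|$ is independent of $W_1$ and has $L_2$ norm at most $m\epsilon\eta_n\le L\tau\eta_n$. By (A.3),
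$$|T_1-T_1^0|\le Ce\{\tau^{-2}|D-g(x)S_1|+\tau^{-1}\},\qquad|A-\iota_m|\le C\tau^{-2}\mathbb Ee.$$
Using (A.4), both quantities in (A.7) are at most $C_L\eta_n\omega$ in absolute value.

If $m\epsilon>L$, then $\tau\asymp1$ and
$$|T_1-T_1^0|\le C(\eta_n|D|+\tilde S_1+S_1),\qquad|A-\iota_m|\le C\,\mathbb E\{(\eta_n+\tilde S_1+S_1)S_1\}.$$
By (A.5), both quantities are then at most $C(\eta_n+e^{-cL})\omega$. Letting $n\to\infty$ and then $L\to\infty$ proves (A.7).

### A.3 Proof of Proposition 1

Let $A_j$ be the slope in (3.2), computed with the pilot of group $j$ held fixed. Put
$$\bar A=n^{-1}\sum_jn_jA_j,\qquad\bar\iota=\mathcal I_n/n,\qquad s_n=\bar\omega\sigma_n=\{\bar\omega/(nh)\}^{1/2}.$$
By (A.7), $\bar A/\bar\iota\to1$ in probability.

*Step 1: a decomposition.* For a function $\psi$, write $\psi_c=\psi(W)-\mathbb E\psi(W)$ and $C_\psi=\operatorname{cov}\{\psi(W),r(W)\}$. Define the linear functionals
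$$\begin{aligned}M_0(\psi)&=\mathbb P_n(\psi_cT^0)-\bar\iota\,C_\psi, & M_1(\psi)&=\mathbb P_n\{\psi_c(T-T^0)\}-(\bar A-\bar\iota)C_\psi,\\ M_2(\psi)&=\mathbb P_n[\psi_c\{r-g(x)\}]-C_\psi, & M_3(\psi)&=\mathbb P_n\psi_c.\end{aligned}$$
With $E_n=\mathbb P_nT-\bar A\{\mathbb P_nr-g(x)\}$, we have the identity
$$\mathbb P_n(\psi T)-\mathbb P_n\psi\,\mathbb P_nT-\bar A\{\mathbb P_n(\psi r)-\mathbb P_n\psi\,\mathbb P_nr\}=M_0+M_1-\bar AM_2-E_nM_3. \tag{A.8}$$

The following bounds are uniform over nonrandom $\psi$ with $|\psi|\le C/h$ and $\mathbb E|\psi|\le C$. By Lemma 1 and $\Lambda h\to0$, we have $\mathbb EM_0^2\le Cs_n^2$. Independence of the $W_{i,j}$ gives $\mathbb EM_2^2\le C\epsilon^2/(nh)$ and $\mathbb EM_3^2\le C/(nh)$.

The functional $M_1$ is a sum of two parts, one for each fold. Given the other fold, each part is centred. When the pilot from that other fold is as in Lemma 2, Lemma 1 and (A.7) bound its conditional variance by $n^{-1}\bar\omega\{o(h^{-1})+C\Lambda\}=o(s_n^2)$.

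Next we show that $E_n=o_p(\bar\omega^{1/2})$. By (A.7),
$$|\mathbb P_n(T-T^0)|\le\{\mathbb P_n(T-T^0)^2\}^{1/2}=o_p(\bar\omega^{1/2}).$$
The average $\mathbb P_nT^0$ has mean $\bar\iota\{q-g(x)\}$ and variance at most $Cn^{-2}\sum_jn_j^2\omega_{n_j}\le C\Lambda\bar\omega/(n\epsilon)=o(\bar\omega)$. Also $\mathbb P_nr=q+O_p(\epsilon n^{-1/2})$, so
$$\bar A\{\mathbb P_nr-g(x)\}=\bar\iota\{q-g(x)\}+o_p(\epsilon\bar\omega).$$
The claim follows because $\epsilon\bar\omega\le\bar\omega^{1/2}$.

*Step 2: the random smoother.* By (S2),
$$|M_l(\widehat{\mathcal K})-M_l(\mathcal K)|\le o_p(1)\sum_k\varrho^{|k|}|M_l(\psi_k)|,\qquad l=0,\dots,3,$$
and the moment bounds of Step 1 control the sum. By (S3) and (B3),
$$\mathbb E\big[|\mathcal K|\,|r-g(x)|\big]=o(\epsilon),\qquad\mathbb E\big[\mathcal K_c^2\,|r-g(x)|\big]=o(\epsilon/h). \tag{A.9}$$
The second relation gives $\bar AM_2(\mathcal K)=o_p(s_n)$. The first, together with (S2), gives $b_n=o_p(\epsilon)$. Taking $\psi=\widehat{\mathcal K}$ in (A.8) and using $\mathbb P_n\widehat{\mathcal K}=1$, we get
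$$\mathbb P_n(\widehat{\mathcal K}T)-\mathbb P_nT=\bar A\{g(x)+b_n-\mathbb P_nr\}+M_0(\mathcal K)+o_p(s_n). \tag{A.10}$$

*Step 3: the slope.* Given its pilot, $\sum_iw_{i,j}D_j$ has mean $qn_jA_j$. By (A.1), (A.3) and (A.5), its variance is at most
$$Cn_j^2q^{n_j}\tau_{n_j}^{-2}\le C\Lambda n_j\omega_{n_j}/\epsilon.$$
Summing within each fold and using Lemma 2 gives $\widehat A/\bar A=1+O_p\{(\Lambda/n_*)^{1/2}\}$. The expression in braces in (A.10) is $O_p(\epsilon)$, and $\epsilon\Lambda n_*^{-1/2}=o(\sigma_n)$ by (S1). Therefore
$$\widehat g(x)-g(x)=b_n+M_0(\mathcal K)/\bar\iota+o_p(\sigma_n). \tag{A.11}$$

*Step 4: normality.* Write $w^0=w\{g(x),S_1\}$. For every $y$,
$$\begin{aligned}\mathbb E\{(T_1^0)^2\mid W_1=y\}&=\mathbb E\big((w^0)^2\big[v\{r(y)S_1\}+\{r(y)-g(x)\}^2S_1^2\big]\big)\\&=\iota_m+O\{\omega|r(y)-g(x)|/\epsilon\}.\end{aligned}$$
Lemma 1 and (A.9) now yield
$$\operatorname{var}\{nM_0(\mathcal K)\}=\{1+o(1)\}\,\mathcal I_n\,\mathbb E\mathcal K^2(W)\asymp n_*/(\epsilon^2h).$$
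The variable $nM_0(\mathcal K)$ is a sum of independent centred group contributions, each bounded by $Cn_j/(\tau_{n_j}h)\le C\Lambda/(\epsilon h)$. The ratio of this bound to the standard deviation is $O\{\Lambda(n_*h)^{-1/2}\}=o(1)$. By Lindeberg's theorem, $M_0(\mathcal K)/(\bar\iota V_n^{1/2})\xrightarrow{D}N(0,1)$.

The denominator of (2.2) is bounded below, and the derivative of (2.2) with respect to $\theta$ is $O(\epsilon)$. Estimating $\theta$ thus contributes $O_p(\epsilon\Lambda n_*^{-1/2})=o_p(\sigma_n)$. Now (4.1) follows from (A.11) and the mean value theorem. ∎

We also verify the claims of section 4.4. By (S2), $\mathbb P_n(\widehat{\mathcal K}-\mathcal K)^2=o_p(1/h)$. By Chebyshev's inequality and $nh\to\infty$, $\mathbb P_n\mathcal K^2/\mathbb E\mathcal K^2\to1$ in probability. Since $n\widehat A/\mathcal I_n\to1$, we get $\widehat V/V_n\to1$. Consistency of $\widehat\xi$ follows from $\xi=\theta/\{1+(\theta-1)g\}^2$.

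### A.4 Proof of Theorem 1

We check Assumption S with $h=\delta$ and $\psi_k=N_k/\delta$, numbering the B-splines so that $N_0(x)>0$. Condition (S1) is part of Assumption K. The coefficient vectors are $\widehat{\boldsymbol c}=\widehat{\boldsymbol H}^{-1}\boldsymbol N(x)$ and $\boldsymbol c=\boldsymbol H^{-1}\boldsymbol N(x)$.

For knots with comparable spacings, the eigenvalues of $\delta^{-1}\int\boldsymbol N\boldsymbol N^\top$ lie in some interval $[c,C]$, and $|N_k^{(\ell)}|\le C\delta^{-\ell}$ (De Boor, 2001). By (B3) and $\lambda\le Cn\delta^{2\ell}$, the banded matrix $\boldsymbol H$ also has eigenvalues in such an interval. Bernstein's inequality and $n\delta/\log K\to\infty$ give $\max_{k,l}|\widehat H_{kl}-H_{kl}|=o_p(1)$. So the banded matrix $\widehat{\boldsymbol H}$ has the same property with probability tending to one.

The inverse of a positive definite banded matrix has entries bounded by $C\varrho_0^{|k-l|}$, where $C$ and $\varrho_0<1$ depend only on the bandwidth and the eigenvalue bounds (Demko et al., 1984). Since $\widehat{\boldsymbol c}-\boldsymbol c=\widehat{\boldsymbol H}^{-1}(\boldsymbol H-\widehat{\boldsymbol H})\boldsymbol c$, the coefficient bounds in (S2) hold for any $\varrho\in(\varrho_0,1)$.

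Constants are splines with zero penalty, so $\mathbb P_n\widehat{\mathcal K}=\mathbb E\mathcal K=1$. The decay of $c_k$ gives the second part of (S3). It also gives $\int_{|y-x|\le C\delta}|\mathcal K|f\ge1/2$ for large $C$, and the Cauchy–Schwarz inequality then gives the first part. Proposition 1 now yields (4.1) and (4.2).

For the last claim, choose a spline $s=\boldsymbol\beta^\top\boldsymbol N$ with $\|s-g\|_\infty\le C\epsilon\delta^{d+1}$ and $\|s^{(\ell)}\|_\infty\le C\epsilon$ on $[a,b]$ (Schumaker, 1981, chapter 6). Since $\mathbb P_n|\widehat{\mathcal K}|=O_p(1)$, the function $g-s$ contributes $O_p(\epsilon\delta^{d+1})$ to $b_n$. The entries $\int N_k^{(\ell)}s^{(\ell)}$ of $\boldsymbol D_\ell\boldsymbol\beta$ are $O(\epsilon\delta^{1-\ell})$, so
$$\mathbb P_n(\widehat{\mathcal K}s)-s(x)=-\lambda(n\delta)^{-1}\widehat{\boldsymbol c}^{\top}\boldsymbol D_\ell\boldsymbol\beta=O_p(\epsilon\lambda\delta^{-\ell}/n).$$
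The square of this order is at most $C\epsilon^2\lambda/n=o\{\epsilon^2/(n\delta)\}=o(V_n)$. ∎

### A.5 Local asymptotic normality

We first record a stability property. Suppose that $r'=r$ outside $\mathcal N$ and $\|r'-r\|_\infty\le\eta\epsilon$, where $\Lambda\eta\to0$, and keep the law of $W$. Then $\epsilon$, $p_0$, $p_1$, $\xi(x)$ and $n_*$ change by factors $1+o(1)$, and Assumption B still holds. Since $r\ge c$ on $\mathcal N$, the product $S$ changes by at most $Cm\epsilon\eta S$. By (A.1) and (A.3), $\iota_m$ changes by at most $C\Lambda\eta\,\omega$. Hence $\mathcal I_n$ also changes by a factor $1+o(1)$.

**Lemma 3.** *Let Assumption B and (S1) hold. Let $u=u_n$ vanish outside $\mathcal N$ and satisfy*
$$\mathbb Eu(W)=0,\qquad\|u\|_\infty\le C\sigma_n,\qquad\mathbb E|u(W)|\le Ch\sigma_n,\qquad\mathcal I_n\mathbb Eu^2(W)\to1.$$
*Suppose also that $\int_{|y-x|>\eta}u^2f=o(h\sigma_n^2)$ for every $\eta>0$. Then, for fixed $\gamma$, the log-likelihood ratio of $r+\gamma u$ to $r$, with the law of $W$ unchanged, equals $\gamma Z_n-\gamma^2/2+o_p(1)$. Here $Z_n$ does not depend on $\gamma$ and $Z_n\xrightarrow{D}N(0,1)$.*

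*Proof.* Put $a_i=u(W_i)/r(W_i)$ if $W_i\in\mathcal N$, and $a_i=0$ otherwise. The perturbation multiplies $R$ by $\prod_i(1+\gamma a_i)$, and leaves it unchanged when $v(R)=0$. The likelihood ratio of a group is therefore $1+\zeta$, where
$$\zeta=(D-R)\,w(1,R)\Big\{\prod_i(1+\gamma a_i)-1\Big\}.$$
Let $\dot\zeta=(D-R)w(1,R)\sum_ia_i$. Both variables are centred, and both vanish unless some $W_i\in\mathcal N$. In that case $w(1,R)\le C/\tau$ by (A.2) and (A.3). Hence
$$|\zeta|+|\dot\zeta|\le Cm\sigma_n/\tau\le C\Lambda(n_*h)^{-1/2}\to0.$$

Let $\tilde{\mathbb E}$ denote expectation when the $W_i$ are independent with density $r/q$ relative to the law of $W$. Then $\mathbb E(R\,\cdot)=q^m\tilde{\mathbb E}(\cdot)$, $\tilde{\mathbb E}a_1=0$ and $m\tilde{\mathbb E}a_1^2\le Cmh\sigma_n^2\le C\Lambda/n_*\to0$. Using $v(R)w(1,R)=R$, we find
$$\mathbb E(\zeta-\gamma\dot\zeta)^2\le C\omega\big\{(1+\gamma^2\tilde{\mathbb E}a_1^2)^m-1-m\gamma^2\tilde{\mathbb E}a_1^2\big\}\le C\omega(mh\sigma_n^2)^2.$$
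Since $n\bar\omega h\sigma_n^2=1$, these bounds sum to $o(1)$ over the groups.

Next,
$$\mathbb E\dot\zeta^2=m\,\mathbb E\big[u^2(W_1)S_1w\{r(W_1),S_1\}\big]+m(m-1)q^m\,\tilde{\mathbb E}\{a_1a_2w(1,R)\}.$$
By (A.3), (B3) and the concentration of $u^2$ at $x$, the first term is $m\iota_m\mathbb Eu^2+o(m\omega h\sigma_n^2)$.

In the second term, replacing $w(1,R)$ by $w(1,S_1)$ gives zero, because $\tilde{\mathbb E}a_1=0$. When $a_2\ne0$, this replacement changes the weight by at most $C\epsilon\tau^{-2}$. The second term is thus $O(\Lambda m\omega h^2\sigma_n^2)$, and its sum over the groups is $O(\Lambda h)=o(1)$.

We conclude that $\sum_j\mathbb E\dot\zeta_j^2\to1$. The summands are uniformly small, so $Z_n=\sum_j\dot\zeta_j\xrightarrow{D}N(0,1)$ and $\sum_j\zeta_j^2\to\gamma^2$ in probability. Also $\sum_j\zeta_j=\gamma Z_n+o_p(1)$. Expanding $\sum_j\log(1+\zeta_j)$ proves the lemma. ∎

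A perturbation as in Lemma 3 preserves $\mathbb P(Y=0,\Delta=1)$ and $\mathbb P(Y=0,\Delta=0)$. It therefore preserves $q$, $p_0$ and $p_1$.

### A.6 Proof of Theorem 2

When $\lambda=0$ we have $\mathbb E\mathcal K^2(W)=\mathcal K(x)$. Let $\mathcal K_1$ be the part of the B-spline expansion of $\mathcal K$ that uses only B-splines supported in $\mathcal N$, and let $\chi$ be the sum of those B-splines. By section A.4, $\|\mathcal K-\mathcal K_1\|_\infty\to0$. Also $0\le\chi\le1$ and $\mathbb E\chi(W)\ge c$. The spline
$$u_n=\{\mathcal I_n\mathbb E\mathcal K^2(W)\}^{-1/2}\Big\{\mathcal K_1-\frac{\mathbb E\mathcal K_1(W)}{\mathbb E\chi(W)}\,\chi\Big\}$$
has a leading factor of order $h\sigma_n$. It satisfies the conditions of Lemma 3, and $u_n(x)\sim V_n^{1/2}$. By (2.2),
$$\{p_\gamma(x)-p(x)\}/\{\xi(x)V_n^{1/2}\}\to-\gamma.$$

By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), the limiting minimax risk in a locally asymptotically normal family is at least the minimax risk in the Gaussian limit. Here that is the risk of estimating $\gamma$ from one $N(\gamma,1)$ observation, which equals $\mathbb E\mathcal L(|Z|)$.

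The last assertion follows from Theorem 1, the stability property of section A.5, and the identity $\mathbb P_n(\widehat{\mathcal K}u_n)=u_n(x)$. ∎

### A.7 Proof of Theorem 3

The stated bandwidth satisfies $h\asymp n_*^{-1/(2\beta+1)}$, so (S1) holds. It also satisfies
$$Q\epsilon h^\beta=z_\alpha\{hf(x)\mathcal I_n\}^{-1/2}.$$
The asserted value of $\mathcal R_n$ is $e_n=\xi(x)\phi_\beta(0)Q\epsilon h^\beta$. Since $\Lambda/(\log n_*)^2\to0$, the stability property applies to every sequence of models from $\mathcal P_n$.

*Upper bound.* Take any such sequence, with functions $r'$. Finiteness of $\mathcal B_\beta$ implies $\int z^lL_\beta(z)\,dz=1(l=0)$ for $l\le k$. Since $nh\to\infty$, the local empirical moments of $W$ converge. Hence $\widehat f-f(x)\to0$ and the coefficients of $\widehat\Pi$ tend to zero, in probability. So Assumption S holds with $\mathcal K(y)=L_\beta\{(y-x)/h\}/\{hf(x)\}$, and
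$$z_\alpha V_n^{1/2}\sim Q\epsilon h^\beta\|L_\beta\|_2.$$

Let $G_x$ be the remainder of the Taylor expansion of $r'$ of degree $k$ at $x$. It is $O(\epsilon h^\beta)$ on the support of $\widehat{\mathcal K}$. The smoother reproduces polynomials of degree $k$, so
$$b_n=\mathbb P_n(\widehat{\mathcal K}G_x)=\int L_\beta(z)G_x(x+hz)\,dz+o_p(\epsilon h^\beta).$$
We can extend $G_x$ from $\mathcal N$ to $\mathbb R$ without increasing $|G_x|_\beta$, by keeping its $k$th derivative constant on each side of $\mathcal N$. Thus $|b_n|\le Q\epsilon h^\beta\{\mathcal B_\beta+o_p(1)\}$.

By Proposition 1 and (5.1), for every $\eta>0$ both one-sided error probabilities at $(1+\eta)e_n$ have upper limit at most $\mathbb P\{Z>(1+\eta)z_\alpha\}<\alpha$. The sequence of models was arbitrary, so $\limsup\mathcal R_n/e_n\le1$.

*Lower bound.* We first flatten $g$ near $x$, to leave room for a perturbation. Define $g_1$ on $\mathcal N$ by
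$$g_1^{(k)}(y)=g^{(k)}\big\{x+\operatorname{sign}(y-x)(|y-x|-h^{1/2})_+\big\},$$
with $g_1^{(l)}(x)=g^{(l)}(x)$ for $l<k$. Then $|g_1|_\beta\le Q'\epsilon$ and $\|g_1-g\|_\infty=O(\epsilon h^{(\beta-k)/2})$. Moreover $g_1^{(k)}$ is constant on $I=[x-h^{1/2},x+h^{1/2}]$.

Put
$$u(y)=z_\alpha^{-1}Q\epsilon h^\beta\big[\phi_\beta\{(y-x)/h\}-\mu_n\big]1_{\mathcal N}(y),$$
where $\mu_n=O(h)$ is chosen so that $\mathbb Eu(W)=0$. Fix $\eta\in(0,1/2)$ and let $g_\pm=g_1\pm(1-\eta)z_\alpha u$ on $\mathcal N$, leaving $r$ unchanged elsewhere.

To check that $|g_\pm|_\beta\le Q\epsilon$, consider two points $y,y'\in\mathcal N$.

- If both lie in $I$, only $u$ contributes to the Hölder quotient, which is at most $(1-\eta)Q\epsilon$.
- If neither lies in the support of $\phi_\beta\{(\cdot-x)/h\}$, only $g_1$ contributes, and the quotient is at most $Q'\epsilon$.
- Otherwise $|y-y'|\ge h^{1/2}/2$ for large $n$. The increment of $u^{(k)}$ is $O(\epsilon h^{\beta-k})$, so the quotient is at most $\{Q'+o(1)\}\epsilon$.

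Also $\|g_\pm-g\|_\infty/\epsilon$ is bounded by a negative power of $n_*$. Hence both models lie in $\mathcal P_n$ for large $n$.

Lemma 3 applies at the model given by $g_1$. The problem of testing $g_+$ against $g_-$ therefore converges to that of testing $N\{(1-\eta)z_\alpha,1\}$ against $N\{-(1-\eta)z_\alpha,1\}$. By the Neyman–Pearson lemma, the larger error probability of any sequence of tests has lower limit at least $\mathbb P\{Z>(1-\eta)z_\alpha\}>\alpha$.

The two models have the same $\theta$, so their values of $p(x)$ differ by $2(1-\eta)e_n\{1+o(1)\}$. Suppose that an estimator had both one-sided error probabilities at most $\alpha$ at $(1-2\eta)e_n$, in both models. Comparing it with the midpoint of the two values would give a test with both error probabilities at most $\alpha$, which is impossible for large $n$. Thus $\liminf\mathcal R_n/e_n\ge1-2\eta$, and letting $\eta\to0$ completes the proof. ∎
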